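# Regression on Riemannian symmetric spaces whose dimension exceeds the sample size

Claude

*Autonomous unpublished manuscript*

**Summary.** Cornea, Zhu, Kim and Ibrahim proved that generalized method-of-moment estimators for regression on a fixed Riemannian symmetric space are asymptotically normal. We let the dimension $d$ of the space and the number $k$ of covariates grow with the sample size $n$. Our conditions cover geodesic regression with bounded curvature, a bounded regression function, sub-Gaussian covariates of norm $O(\sqrt k)$, analytic instruments, a well-conditioned Jacobian, and bounded, roughly isotropic residuals that avoid the cut locus. Estimators are computed near a pilot value, which we construct under further identification and convexity conditions. Suppose that the number of moments and the inverse noise level are polynomial in $nd$. We show that a jackknife of logarithmic order makes every linear contrast asymptotically normal, with the classical covariance, whenever $k\log^4(nd)=o(n)$. No sparsity is assumed, and $d$ may exceed every power of $n$. A correction is needed: in a spherical model with $k\log^{10}(nd)=o(n)$, the uncorrected estimator has the classical limit if and only if $k^2d=o(n)$. We also give tests of any number of linear restrictions.

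*Keywords*: Curvature bias; Generalized method of moments; Geodesic regression; High dimension; Jackknife; Riemannian symmetric space

## 1. Introduction

Shapes with many landmarks and large covariance matrices are points of Riemannian symmetric spaces (RSSs) of high dimension. Cornea *et al.* (2017) introduced a regression model for RSS-valued responses that rests on a conditional moment restriction. Their theorem 1 gives the consistency and asymptotic normality of generalized method-of-moment (GMM) estimators when the space and the number of covariates are fixed. Their application, however, fits 300 parameters to 409 subjects, and a finer contour would give more parameters than subjects. This paper extends their limit law to such settings.

Recent limit and efficiency theory on manifolds keeps the manifold fixed (Hotz *et al.*, 2024; Sun *et al.*, 2025). Barycentres and spherical regression have been studied in spaces of unrestricted dimension (Le Gouic *et al.*, 2023; Matteo *et al.*, 2026), but a rate of convergence in distance does not give confidence intervals. A bounded residual that is spread over $d$ directions has variance of order $1/d$ in each. A single coefficient then has standard error of order $(nd)^{-1/2}$, and even a bias of order $1/n$ matters once $d$ reaches $n$.

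For non-linear estimating equations with $d_\theta$ parameters and no sparsity, normality generally requires $d_\theta^2\ll n$ (Portnoy, 1988; He and Shao, 2000). Lin *et al.* (2024) showed that the ordinary jackknife relaxes this to $d_\theta^{3/2}\ll n$, up to logarithms. Higher order corrections exist for moment conditions with nuisance parameters (Bonhomme *et al.*, 2026) and for known smooth functionals of a high dimensional parameter (Koltchinskii and Zhilova, 2021; Koltchinskii, 2022; Chang and Kuchibhotla, 2026). From the work on functionals we borrow the idea of treating the variance in one direction separately from the total variance. In our problem the parameter is defined implicitly, and even the effective rank of its asymptotic covariance may far exceed $n$.

The question is whether the classical limit law can be kept when $d\gg n$. Under the boundedness, smoothness and non-degeneracy conditions of Section 3, and for estimators localized by a pilot value, we make four contributions.

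(a) We bound all derivatives of the residual of geodesic regression, uniformly over RSSs of bounded curvature and of any dimension.

(b) We identify a curvature bias, which makes $k^2d=o(n)$ the exact threshold for the uncorrected estimator in a spherical model.

(c) We prove a finite sample expansion and a Berry–Esseen bound for an extrapolated GMM estimator. When the number of moments and the inverse noise level are polynomial in $nd$, the classical limit holds for $k\log^4(nd)=o(n)$. This is the main result.

(d) We construct pilot values in two settings, and tests that need no estimate of the full covariance matrix.

The extrapolation is the generalized jackknife of Schucany *et al.* (1971), with well-separated subsample sizes as in Jiao and Han (2020) and Koltchinskii (2022). What is new is its analysis for GMM with more parameters than observations, at the scale of a single standard error.

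Section 2 contains the geometry and Section 3 the model. Section 4 states the results on estimation and testing, and Section 5 discusses their limits. The proofs are in Appendix A.

## 2. Differential geometry preliminaries

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms of linear and multilinear maps. The facts recalled here are in Helgason (1978).

Let $\mathcal M$ be an RSS of dimension $d$ with sectional curvatures in $[-1,1]$, and fix a base point $p$. The Lie algebra of its isometry group splits as $\mathfrak k\oplus\mathfrak p$, where $\mathfrak k$ is the isotropy algebra and $\mathfrak p\cong T_p\mathcal M$. For $v\in\mathfrak p$, the isometry $\exp(v)$ sends $p$ to $\mathrm{Exp}_p(v)$ and acts on $T_p\mathcal M$ by parallel transport. The Jacobi operator $K_vu=-[[u,v],v]$ is symmetric on $\mathfrak p$, is parallel along the geodesic with velocity $v$, and satisfies $\|K_v\|\le|v|^2$.

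For $t,v\in\mathfrak p$ and $y\in\mathcal M$, put
$$
\gamma(t,v)=\exp(t)\exp(v),\qquad \mathcal E(t,v;y)=\mathrm{Log}_p\{\gamma(t,v)^{-1}\cdot y\}.
$$
Thus $\mathcal E$ is the residual of $y$ at $\mu=\gamma(t,v)\cdot p$, carried back to $T_p\mathcal M$. With $M_v=(1-\mathrm e^{-\mathrm{ad}\,v})/\mathrm{ad}\,v$, we have
$$
\gamma^{-1}\mathrm d\gamma=\mathrm e^{-\mathrm{ad}\,v}M_t\,\mathrm dt+M_v\,\mathrm dv. \tag{1}
$$
Let $J(t,v):\mathfrak p\times\mathfrak p\to\mathfrak p$ be the $\mathfrak p$-component of expression (1). The gradient of $\mathrm{dist}(y,\mu)^2/2$ in $(t,v)$ is $-J^{\mathrm T}\mathcal E$.

**Lemma 1.** Let $\mu_*=\gamma(t_*,v_*)\cdot p$. Suppose that $|t_*|$, $|v_*|$ and $\mathrm{dist}(y,\mu_*)$ are at most $\Lambda_0$, and that $\mu_*$ is at distance at least $1/\Lambda_0$ from the cut locus of $y$. There is a $\Lambda$, depending only on $\Lambda_0$, such that for every $m\ge0$ the $m$th derivatives of $\mathcal E(\cdot,\cdot;y)$ and $J$ have norm at most $m!\,\Lambda^{m+1}$ within distance $1/\Lambda$ of $(t_*,v_*)$.

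The constant $\Lambda$ depends neither on $d$ nor on the rank or type of $\mathcal M$.

## 3. Intrinsic regression model

### 3.1. Formulation

Let $z_i=(y_i,\mathbf x_i)$, $i=1,\dots,n$, be independent copies of $z=(y,\mathbf x)\in\mathcal M\times\mathbb R^k$, with law $P$. The parameter $\theta\in\mathbb R^{d_\theta}$ consists of the co-ordinates of the intercept in a chart and the regression coefficients. The model of Cornea *et al.* (2017) states that the residual $\mathcal E(z;\theta)\in T_p\mathcal M$ has conditional mean 0 given $\mathbf x$ at $\theta=\theta_*$.

Take an $s\times d$ instrument $h(\mathbf x;\theta)$, with $s\ge d_\theta$, and a non-random positive semidefinite weight matrix $W$. Set
$$
g(z,\theta)=W^{1/2}h(\mathbf x;\theta)\,\mathcal E(z;\theta),
$$
so that the GMM criterion is $|\mathbb P_ng(\cdot,\theta)|^2$, where $\mathbb P_n$ is the empirical measure. Define
$$
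G=E\{\partial_\theta g(z,\theta_*)\},\qquad \psi(z)=-(G^{\mathrm T}G)^{-1}G^{\mathrm T}g(z,\theta_*),\qquad \Sigma=\mathrm{var}(\psi).
$$
This $\Sigma$ is the covariance in theorem 1 of Cornea *et al.* (2017). We write $\sigma_a^2=a^{\mathrm T}\Sigma a$.

Our conditions involve a constant $\Lambda\ge1$, a noise level $\tau\in(0,1]$ and an integer $R\ge1$. Everything except $\Lambda$ may change with $n$.

**(A1)** $g(z,\theta)=Z^{\mathrm T}f_z(X\theta)$ for known matrices $X=X(\mathbf x)$ and $Z=Z(\mathbf x)$. They satisfy $\|X\|\le\Lambda\sqrt k$ and $(E|Xa|^m)^{1/m}\le\Lambda\sqrt m\,|a|$ for all $a$ and $m\ge1$, and likewise for $Z$.

**(A2)** Within distance $1/\Lambda$ of $X\theta_*$, the map $f_z$ is of class $C^{R+2}$ and $\|D^mf_z\|\le m!\,\Lambda^{m+1}$ for $0\le m\le R+2$.

**(A3)** $E\{g(z,\theta_*)\}=0$, $\mathrm{var}\{g(z,\theta_*)\}\le\Lambda\tau^2I$ and $G^{\mathrm T}G\ge I/\Lambda$.

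**(A4)** $\sigma_a^2\ge\tau^2/\Lambda$ and $E(a^{\mathrm T}\psi)^4\le\Lambda\tau^4$ for all unit vectors $a$.

The letters $c$ and $C$ denote positive constants that depend only on $\Lambda$, or on $\Lambda_0$ where that appears.

### 3.2. The geodesic link

Let $\theta=(t,B)$, where $B$ is a $d\times k$ matrix, and let $X\theta=(t,B\mathbf x)$. The geodesic link (Fletcher, 2013) is $\mu(\mathbf x,\theta)=\gamma(t,B\mathbf x)\cdot p$. Its intercept is $\mathrm{Exp}_p(t)$ and its slopes are the parallel transports of the columns of $B$.

We use the residual $\mathcal E(t,B\mathbf x;y)$. It differs from the rotated residual of Cornea *et al.* (2017) by an orthogonal matrix depending on $(\mathbf x,\theta)$, which can be absorbed in $h$. Write $\mu_*$ and $\mathcal E_*$ for the values at $\theta_*$, and consider the following conditions.

**(B1)** $|\mathbf x|\le\Lambda_0\sqrt k$, and $(E|a^{\mathrm T}\mathbf x|^m)^{1/m}\le\Lambda_0\sqrt m$ for all unit $a$ and $m\ge1$.

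**(B2)** Almost surely, $(t_*,B_*\mathbf x,y)$ satisfies the hypotheses of lemma 1 and $E(\mathcal E_*\mid\mathbf x)=0$.

**(B3)** $E\{(a^{\mathrm T}\mathcal E_*)^2\mid\mathbf x\}\ge\tau^2/\Lambda_0$ and $E\{(a^{\mathrm T}\mathcal E_*)^4\mid\mathbf x\}\le\Lambda_0\tau^4$ for all unit $a$.

**Proposition 1.** Assume (B1)–(B3) and $G^{\mathrm T}G\ge I/\Lambda_0$. Let $g$ be either the least squares moment $X^{\mathrm T}J^{\mathrm T}\mathcal E$, or $Z^{\mathrm T}H_{\mathbf x}(X\theta)\mathcal E$, where $Z$ obeys the bounds in (A1) and $H_{\mathbf x}$ obeys those in (A2) for all $m$, with constant $\Lambda_0$. Then (A1)–(A4) hold for every $R$, with $\Lambda$ depending only on $\Lambda_0$.

Conditions (B2) and (B3) force $\tau^2\le\Lambda_0^3/d$. Residuals of constant typical length correspond to $\tau^2\asymp1/d$.

### 3.3. A theoretical example: the unit sphere $S^d$

Let $d\ge2$, let $\mathbf e_1,\dots,\mathbf e_d$ be an orthonormal basis of $T_pS^d$, and fix $\alpha\in(0,\pi/4]$. Take $\mathbf x$ uniform on $\{-1,1\}^k$, $t_*=0$ and $B_*\mathbf x=\alpha x_1\mathbf e_1$. Given $\mathbf x$, let $y$ be uniform on the set of points at distance 1 from $\mu_*$. We use the least squares moment.

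Conditions (B1)–(B3) hold with $\tau^2=1/d$. The conditional mean of the Hessian of $\mathrm{dist}(y,\cdot)^2/2$ at $\mu_*$ is $\lambda I$, where $\lambda=\{1+(d-1)\cot 1\}/d$. Therefore
$$
G=-\lambda\mathcal I,\qquad \Sigma=\mathcal I^{-1}/(\lambda^2d),\qquad \mathcal I=E(X^{\mathrm T}J^{\mathrm T}JX).
$$
The matrix $\mathcal I$ is diagonal. Its entries are 1 for $t_1$ and $B_{1l}$ and, when $j\ge2$, they are $\cos^2\alpha$ for $t_j$ and $\sin^2\alpha/\alpha^2$ for $B_{jl}$. Hence (A1)–(A4) hold with an absolute constant $\Lambda$.

## 4. Estimation and test procedures

### 4.1. Generalized method-of-moment estimators

For $S\subset[n]=\{1,\dots,n\}$, let $\mathbb P_S$ be the empirical measure of the observations in $S$, and put $|v|_S=\max(|v|,\max_{i\in S}|X_iv|)$. Given a pilot value $\theta^\circ$, which may depend on the data, and a radius $r_0$, define
$$
\hat\theta_S\in\mathop{\arg\min}_{|\theta-\theta^\circ|_S\le r_0}|\mathbb P_Sg(\cdot,\theta)|^2,\qquad \hat\theta=\hat\theta_{[n]}. \tag{2}
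$$
Any measurable choice is allowed, and the definition matters only on the event
$$
\mathcal P=\{|\theta^\circ-\theta_*|_{[n]}\le r_0/2\}.
$$
The limit statements use one more condition.

**(A5)** $R=\lceil\log(ns/\tau)\rceil$, the radius $r_0$ is fixed in $(0,c_0]$, and $\Pr(\mathcal P)\to1$. Here $c_0$ is the constant in theorem 2, which depends only on $\Lambda$.

The pilot thus needs only constant accuracy.

**Theorem 1.** Assume (A1)–(A5) and $kR^{10}=o(n)$.

(a) There is a non-random vector $b$ with $|b|\le Ck$ such that, for every sequence of unit vectors $a$,
$$
a^{\mathrm T}(\hat\theta-\theta_*)=\mathbb P_na^{\mathrm T}\psi+a^{\mathrm T}b/n+o_p(\tau/\sqrt n+k/n).
$$
In particular, $\sqrt n\,a^{\mathrm T}(\hat\theta-\theta_*)/\sigma_a\to N(0,1)$ in distribution if $k^2=o(n\tau^2)$.

(b) In the model of Section 3.3, let $a$ select the coefficient $B_{11}$. Then
$$
a^{\mathrm T}b=-\frac{d-1}{2\lambda^2d}\left(\tan\alpha+k\,\frac{\alpha-\sin\alpha\cos\alpha}{\sin^2\alpha}\right). \tag{3}
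$$
The standardized error tends to $N(0,1)$ if and only if $k^2d=o(n)$. It tends to $-\infty$ in probability if $k^2d/n\to\infty$.

Theorem 1 shows where the classical limit stops. Curvature converts estimation errors in the $d-1$ directions orthogonal to the true geodesic into an attenuation of its slope. With one covariate and $d\gg n$, the interval based on the true standard error has coverage tending to 0. Euclidean least squares has no such bias.

### 4.2. Extrapolated generalized method-of-moment estimator

For $j=0,\dots,R-1$, let $n_j=n-j\lfloor n/(2R)\rfloor$. Define
$$
\tilde\theta=\sum_{j=0}^{R-1}w_j\binom n{n_j}^{-1}\sum_{|S|=n_j}\hat\theta_S,\qquad w_j=\prod_{l\ne j}\frac{n_j}{n_j-n_l}. \tag{4}
$$
Put $\ell=R\log n+\log s$ and $\omega=\ell\sqrt{k/n}$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2.** There are constants $c_0,C_0>0$, depending only on $\Lambda$, for which the following statements hold.

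(a) Assume (A1)–(A3) and
$$
kR^3\le c_0n,\qquad C_0\omega\le r_0\le c_0,\qquad k(C_0\omega)^R\le1. \tag{5}
$$
Then $\tilde\theta-\theta_*=\mathbb P_n\psi+U+\Xi$, where
$$
E(U)=0,\qquad \mathrm{var}(U)\le C_0\frac{\tau^2k}{n^2}I,\qquad E|U|^2\le C_0\frac{k^2}{n^2},
$$
and $\Pr[\mathcal P\cap\{|\Xi|>(C_0\omega)^{1+R/2}\}]\le\mathrm e^{-\ell}$.

(b) If (A4) also holds, then
$$
\sup_{|a|=1}\sup_{u\in\mathbb R}\left|\Pr\left\{\frac{\sqrt n\,a^{\mathrm T}(\tilde\theta-\theta_*)}{\sigma_a}\le u\right\}-\Phi(u)\right|
\le C\left\{\Big(\frac kn\Big)^{1/3}+\frac{\sqrt n}{\tau}(C_0\omega)^{1+R/2}\right\}+\Pr(\mathcal P^{\mathrm c}). \tag{6}
$$

(c) Assume (A1)–(A5) and $k\log^4(ns/\tau)=o(n)$. Then condition (5) holds for large $n$, $|\tilde\theta-\theta_*|=O_p(\sqrt{k/n})$, and the bound (6) tends to 0.

Theorem 2 restores the classical limit without inflating the covariance. By uniformity in $a$, any fixed number of contrasts are also jointly normal in the limit. For least squares with $\tau^2\asymp1/d$ and bounded $k$, the admissible range grows from $d=o(n)$ to $\log d=o(n^{1/4})$. When $d$ is polynomial in $n$, we may take any $k=o(n/\log^4n)$.

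For $R=1$ we have $\tilde\theta=\hat\theta$. In a fixed model, part (b) then recovers the limit law of Cornea *et al.* (2017) for moments with three bounded derivatives, with any consistent estimator as the pilot.

### 4.3. Computational algorithm

Each average in equation (4) may be replaced by an average over $N_0$ independent random subsets. On $\mathcal P$, every $\hat\theta_S$ is within $r_0\le1$ of $\theta^\circ$, and $\sum_j|w_j|\le(8\mathrm e)^R$ by Appendix A.4. Given the data, the added error therefore has mean square at most $(8\mathrm e)^{2R}/N_0$. Under (A5), this is at most $(\tau/n)^2$ for $N_0=\lceil\mathrm e^{9R}\rceil$. The count is crude, but it is polynomial in $ns/\tau$.

If $|\theta_*|$ and $|X\theta_*|$ are at most $r_0/2$, then $\theta^\circ=0$ is a pilot. This covers Section 3.3 when $\alpha\le r_0/2$. The next result allows large effects.

**Proposition 2.** In each of the following cases, $|\theta^\circ-\theta_*|_{[n]}\to0$ in probability, whatever the growth of $d$.

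(a) The link is geodesic, (B1) and (B2) hold, and $k$ is bounded. A known compact set $\Theta\subset\{|\theta|\le\Lambda_0\}$ contains $\theta_*$, and
$$
E[\mathrm{dist}\{\mu(\mathbf x,\theta),\mu(\mathbf x,\theta_*)\}^2]\ge|\theta-\theta_*|^2/\Lambda_0\qquad(\theta\in\Theta).
$$
Either $\mathcal M$ is simply connected with non-positive curvature, or it has injectivity radius $\iota\ge1/\Lambda_0$ and $|\mathcal E_*|\le\min(\iota,1)/4$. Partition $\{|\mathbf x|\le\Lambda_0\sqrt k\}$ into $O(\log^kn)$ cells of diameter at most $1/\log n$. Let cell $j$ contain a chosen point $\bar{\mathbf x}_j$ and $m_j$ observations, whose responses have a sample intrinsic mean $\bar y_j$. The pilot $\theta^\circ$ minimizes $\sum_jm_j\,\mathrm{dist}\{\bar y_j,\mu(\bar{\mathbf x}_j,\theta)\}^2$ over $\Theta$.

(b) Condition (A1) holds and $k\log^2n=o(n)$. On a known closed convex set $\Theta\ni\theta_*$, a known function $\varphi$ satisfies
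$$
(\theta_*-\theta)^{\mathrm T}E\{\varphi(z,\theta)\}\ge|\theta-\theta_*|^2/\Lambda,\qquad E|\varphi(z,\theta)|^2\le\Lambda k.
$$
Starting from any $\theta_1\in\Theta$, let $\theta_{j+1}$ be the projection onto $\Theta$ of $\theta_j+\Lambda j^{-1}\varphi(z_j',\theta_j)$, where the $z_j'$ are $\lceil n/\log n\rceil$ further observations. The pilot $\theta^\circ$ is the last iterate.

Case (a) includes positive definite matrices with the affine invariant metric and hyperbolic spaces, as well as spheres and planar shape spaces with moderate residuals. Case (b) is the scheme of Robbins and Monro (1951).

### 4.4. Hypotheses testing

Consider $H_0:\mathsf C\theta=\mathbf b_0$, where $\mathsf C$ has full row rank $r$, and put $\mathbf d=\mathsf C\theta_*-\mathbf b_0$. We estimate variances from blocks, as in Ibragimov and Müller (2010). Split the sample into $N$ blocks of size $\lfloor n/N\rfloor$ and compute estimator (4) in each, keeping $R$, $r_0$ and $\theta^\circ$. Let $\bar\theta$ and $\hat V$ be the sample mean and sample covariance of the $N$ estimates, and put
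$$
W_n=N(\mathsf C\bar\theta-\mathbf b_0)^{\mathrm T}(\mathsf C\hat V\mathsf C^{\mathrm T})^{-1}(\mathsf C\bar\theta-\mathbf b_0).
$$

The hypothesis that one covariate has no effect has $r=d$. For such hypotheses we learn a direction from half of the data, as in Kim and Ramdas (2024). Take the rows of $\mathsf C$ to be orthonormal and compute $v=\mathsf C\tilde\theta-\mathbf b_0$ from the first half, replacing $v$ by any unit vector if it is 0. Let $W_n'$ be the statistic $W_n$ for the single restriction $v^{\mathrm T}\mathsf C\theta=v^{\mathrm T}\mathbf b_0$, computed from the second half. Each half uses its own pilot, independent of the other half and its pilot.

**Theorem 3.** Assume (A1)–(A5), for each half in part (b). Let $N\to\infty$ with $NkR^4=o(n)$.

(a) Let $r$ be fixed and $n\mathbf d^{\mathrm T}(\mathsf C\Sigma\mathsf C^{\mathrm T})^{-1}\mathbf d\to\nu\in[0,\infty]$. If $\nu<\infty$, then $W_n$ is asymptotically $\chi_r^2$ with non-centrality $\nu$. If $\nu=\infty$, then $W_n\to\infty$ in probability.

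(b) Let $r$ be arbitrary. Under $H_0$, $W_n'$ is asymptotically $\chi_1^2$. If $n|\mathbf d|^2/(\tau^2\sqrt r)\to\infty$, then $W_n'\to\infty$ in probability.

Part (a) gives the local power of the Wald test with known $\Sigma$. The separation in part (b) has the same order as that needed by the $\chi^2$-test of a normal mean with covariance $\tau^2I_r/n$.

## 5. Discussion

The limit law for intrinsic GMM extends, after extrapolation, to symmetric spaces of dimension far above the sample size. Two facts make this possible. The derivatives of the residual are bounded independently of the dimension. Also, each term in the expansion of the estimator that involves only distinct observations inherits the small directional variance of one residual, and the extrapolation removes all the other terms.

Uniformity in the dimension has a price. We need bounded residuals away from the cut locus, many derivatives and a pilot value. The instruments and weights must be non-random, or estimated from independent data on which we condition. We do not prove consistency of the global GMM minimizer when $d\gg n$, and we do not estimate optimal instruments there. The estimator (4) depends on the chart, and we do not claim that the logarithmic exponents are optimal.

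## Appendix A: Proofs

### A.1. Proofs of lemma 1 and proposition 1

For $A\in\mathfrak k$ and $v\in\mathfrak p$, set $\|A+v\|=\|\mathrm{ad}\,A|_{\mathfrak p}\|+|v|$. Put
$$
\beta(u;v,w)=[[u,v],w]+[[u,w],v]=(K_{v-w}-K_{v+w})u/2.
$$
The Jacobi identity gives $3[[u,v],w]=\beta(u;v,w)-\beta(v;u,w)$, so $\|[u,v]\|\le\frac43|u||v|$. The bracket is therefore bounded by an absolute constant, and the same is true after complexification. Consequently the coefficients of expression (1), and $J$, are entire functions with dimension-free bounds on bounded sets.

Let $w$ be a small real increment and consider $\gamma_\sigma=\gamma\{(t_*,v_*)+\sigma w\}$ for $0\le\sigma\le1$. Write $\gamma_\sigma^{-1}\dot\gamma_\sigma=A_\sigma+\xi_\sigma\in\mathfrak k\oplus\mathfrak p$. Its norm is at most $C|w|$, so $\gamma_\sigma\cdot p$ avoids the cut locus of $y$ when $|w|\le c$.

The point $\gamma_\sigma^{-1}\cdot y=\mathrm{Exp}_p(\mathcal E_\sigma)$ moves along minus the Killing field of $A_\sigma+\xi_\sigma$. On the geodesic from $p$ with velocity $\mathcal E_\sigma$, that Killing field is the Jacobi field with initial value $\xi_\sigma$ and initial derivative $[A_\sigma,\mathcal E_\sigma]$. In a parallel frame, with $K=K_{\mathcal E_\sigma}$, we obtain
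$$
\frac{\sin\sqrt K}{\sqrt K}\dot{\mathcal E}_\sigma=-\cos(\sqrt K)\,\xi_\sigma-\frac{\sin\sqrt K}{\sqrt K}[A_\sigma,\mathcal E_\sigma].
$$
Equivalently,
$$
\dot{\mathcal E}_\sigma=-[A_\sigma,\mathcal E_\sigma]-\chi(K_{\mathcal E_\sigma})\xi_\sigma,\qquad \chi(u)=\sqrt u\cot\sqrt u. \tag{7}
$$

The geodesic from $y$ to $\mu_*$ has no conjugate point before length $|\mathcal E_0|+1/\Lambda_0$. Hence the spectrum of $K_{\mathcal E_0}$ lies in $[-\Lambda_0^2,\pi^2-c]$. The function $\chi$ is holomorphic near this interval. Since $K_{\mathcal E_0}$ is symmetric, its resolvent is bounded by $C$ on a fixed contour round the interval. The Neumann series and Cauchy's formula then show that $\chi(K_{\mathcal E})$ is holomorphic, bounded by $C$ and $C$-Lipschitz on a complex ball $|\mathcal E-\mathcal E_0|\le c$.

For complex $w$ with $|w|\le c'$, the Picard iterates for equation (7) stay in this ball, are holomorphic in $w$ and converge uniformly. Thus $\mathcal E$ has a holomorphic extension to $|w|\le c'$ that is bounded by $C$. Cauchy's inequalities on complex lines, followed by polarization at a cost of $m^m/m!\le\mathrm e^m$, prove lemma 1.

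For proposition 1, Minkowski's inequality over the rows of $B$ gives the moment bound for $X$ in (A1). Lemma 1 and Leibniz's rule give (A2). Least squares is the case $Z=X$, $H=J^{\mathrm T}$.

By (B3), $E\{v^{\mathrm T}g(z,\theta_*)\}^4\le C\tau^4|v|^4$ for all $v$, which gives the upper bounds in (A3) and (A4). Since $E(\mathcal E_*\mid\mathbf x)=0$, we have $G=E\{Z^{\mathrm T}H(D\mathcal E)X\}$, and so $|G^{\mathrm T}v|^2\le CE|H^{\mathrm T}Zv|^2$. Take $v=G(G^{\mathrm T}G)^{-1}a$. Then $G^{\mathrm T}v=a$ and
$$
\sigma_a^2\ge\tau^2E|H^{\mathrm T}Zv|^2/\Lambda_0\ge c\tau^2. \qquad\square
$$

### A.2. A polynomial approximation

Assume (A1)–(A3) and condition (5). The constants in this section do not depend on $c_0$ and $C_0$, which are chosen last. Put $\delta=\sqrt{k\ell/n}$, so that $\omega=\sqrt\ell\,\delta$.

For $u=(\vartheta,\zeta)\in\mathbb R^{d_\theta+s}$, let
$$
\Psi(z,u)=\big(\partial_\theta g(z,\theta_*+\vartheta)^{\mathrm T}\zeta,\ g(z,\theta_*+\vartheta)-\zeta\big),\qquad Lu=(\vartheta,\zeta,X\vartheta,Z\zeta).
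$$
Roots of $\mathbb P_S\Psi$ correspond to stationary points of the GMM criterion. We have $\Psi=L^{\mathrm T}F_z(Lu)$, where
$$
F_z(v_1,v_2,v_3,v_4)=\big(0,\,-v_2,\,Df_z(X\theta_*+v_3)^{\mathrm T}v_4,\,f_z(X\theta_*+v_3)\big).
$$
On $|v|\le1/\Lambda$, $\|D^mF_z\|\le m!\,C^{m+1}$ for $m\le R+1$. The matrix $L$ obeys the bounds in (A1) with constant $C$. By (A3) and $\|G\|\le C$, the matrix
$$
A=E\{D\Psi(z,0)\}=\begin{pmatrix}0&G^{\mathrm T}\\G&-I\end{pmatrix}
$$
has $\|A^{-1}\|\le C$.

Define the symmetric multilinear maps $T_m(z)=-A^{-1}D^m\Psi(z,0)/m!$. Then $PT_0=0$, $PT_1=-I$, $\mathrm{var}(T_0)\le C\tau^2I$, and the first block of $T_0$ is $\psi$. For a unit vector $a$ and $a'=A^{-1}a$,
$$
|a^{\mathrm T}T_m(z)[v_1,\dots,v_m]|\le C^{m+1}|La'|\prod_{j=1}^m|Lv_j|. \tag{8}
$$

Fix $S$ with $|S|\ge n/2$, and write $Q=\mathbb P_S$ and $\Delta=Q-P$. For a vector polynomial $u$ in a variable $\varepsilon$, with no constant term, put
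$$
\Gamma(u)=\sum_{m=2}^RPT_m[u,\dots,u]+\varepsilon\sum_{m=0}^R\Delta T_m[u,\dots,u]. \tag{9}
$$
The coefficient of $\varepsilon^r$ in $\Gamma(u)$ involves only coefficients of $u$ of lower order. There is therefore a unique $u=\sum_{r=1}^Ru_r\varepsilon^r$ that agrees with $\Gamma(u)$ up to degree $R$. Let $\bar u_S=\sum_{r=1}^Ru_r$, and define the norm
$$
[\![v]\!]=\max\big(\sqrt\ell\,|v|,\ \max_{i\in S}|L_iv|\big).
$$

**Lemma 2.** On an event of probability at least $1-\mathrm e^{-10\ell}$, on which we call $S$ good, $Q\Psi$ has a root $\hat u$ with
$$
|\hat u-\bar u_S|\le\delta(C\omega)^{R/2},\qquad |\hat u|+|u_1|\le C\delta,\qquad [\![\hat u]\!]+[\![u_1]\!]\le C\omega.
$$
If $\mathcal P$ also occurs, the first block of $\hat u$ is $\hat\theta_S-\theta_*$.

*Proof.* We apply the leave-one-out method (El Karoui *et al.*, 2013; Ma *et al.*, 2020) to the coefficients $u_r$. Define $\Gamma^{(i)}$ and $u^{(i)}$ as above, after deleting from $\Delta$ the mass $1/|S|$ of observation $i$. Then $u^{(i)}$ is independent of $z_i$.

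*Step 1: the good event.* With the stated probability,
$$
|QT_0|+\|\Delta T_1\|\le C\delta,\qquad \|QL^{\mathrm T}L\|\le C,\qquad |L_iu_r^{(i)}|\le C\sqrt\ell\,|u_r^{(i)}|\quad(i\in S,\ r\le R). \tag{10}
$$
The bound on $QT_0$ follows from the bounded differences inequality, as $|T_0|\le C\sqrt k$. The last bound follows from Markov's inequality with moments of order $20\ell$ and a union bound.

For the matrices we use theorem 1.6 of Tropp (2012). If $Y_i$ are independent centred $q\times q$ matrices with $\|Y_i\|\le M$, and both $\sum E(Y_iY_i^{\mathrm T})$ and $\sum E(Y_i^{\mathrm T}Y_i)$ have norm at most $\sigma^2$, then
$$
\Pr\Big(\big\|\textstyle\sum Y_i\big\|\ge x\Big)\le2q\exp\{-x^2/(2\sigma^2+2Mx/3)\}.
$$
Our summands are centred versions of $L^{\mathrm T}YL$ with $\|Y\|\le C$. Thus $M\le Ck$, $\sigma^2\le Cnk$ and $q\le2s$, and their average has norm at most $C(\delta+\delta^2)$.

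Assume bounds (10) from now on. Inequality (8) gives, for $1\le m\le R+1$,
$$
|QT_m[v_1,\dots,v_m]|+|PT_m[v_1,\dots,v_m]|\le C^m|v_1|\prod_{j\ge2}[\![v_j]\!]. \tag{11}
$$
For $Q$, apply the Cauchy–Schwarz inequality to $|La'||Lv_1|$. For $P$, apply Hölder's inequality with exponent 4 for these two factors and $2(m-1)\le2\ell$ for the others. The bound for $Q$ also holds when the derivative is taken at any $v$ with $[\![v]\!]\le1/\Lambda$. Moreover, $|T_m(z_i)[v_1,\dots,v_m]|\le C^{m+1}\sqrt k\prod_j[\![v_j]\!]$ for $i\in S$.

*Step 2: the coefficients.* For $\rho\ge1$ and a polynomial $v=\sum v_r\varepsilon^r$, let $|v|_\rho=\sum\rho^r|v_r|$ and $[\![v]\!]_\rho=\sum\rho^r[\![v_r]\!]$. The multilinear bounds carry over to these norms. Summing geometric series gives constants $c_1$ and $C_1$ such that, if $[\![v]\!]_\rho,[\![v']\!]_\rho\le\eta\le c_1$, then
$$
\begin{gathered}
|\Gamma(v)-\Gamma(v')|_\rho\le C_1\rho(\delta+\eta)|v-v'|_\rho,\\
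|\Gamma(0)|_\rho\le C_1\rho\delta,\qquad |\Gamma(v)-\Gamma^{(i)}(v)|_\rho\le C_1\rho\sqrt k/n.
\end{gathered} \tag{12}
$$
Take $\rho=c_2\omega^{-1/2}$ and $\eta=C_2\rho\omega$, where $C_2$ is fixed below and $C_1(1+C_2)c_2^2=\frac12$. Since $\omega$ is small, $\rho\ge1$ and $\eta\le c_1$. The Lipschitz factor in expression (12) is then at most $\frac12$.

Let $v$ and $v^{(i)}$ be the truncations of $u$ and $u^{(i)}$ at degree $r$. We show by induction on $r\le R$ that
$$
|v|_\rho\le2C_1\rho\delta,\qquad |v-v^{(i)}|_\rho\le2C_1\rho\sqrt k/n,\qquad [\![v]\!]_\rho,\ [\![v^{(i)}]\!]_\rho\le\eta. \tag{13}
$$
The case $r=0$ is trivial. The truncations of $u$ and $u^{(i)}$ at degree $r+1$ are those of $\Gamma(v)$ and $\Gamma^{(i)}(v^{(i)})$, so expression (12) gives the first two bounds at degree $r+1$.

At any degree, the first two bounds imply the third. Indeed, by bounds (10),
$$
[\![u_j]\!]\le C\sqrt\ell\,|u_j|+C(\sqrt\ell+\sqrt k)\max_i|u_j-u_j^{(i)}|.
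$$
Multiplying by $\rho^j$ and summing over at most $R$ values of $j$ gives
$$
[\![v]\!]_\rho\le C\rho\omega+CR(\sqrt\ell+\sqrt k)\rho\sqrt k/n\le C\rho\omega.
$$
The same bound follows for $v^{(i)}$, because $[\![\cdot]\!]\le C(\sqrt\ell+\sqrt k)|\cdot|$. The constant here does not involve $C_2$, and we choose $C_2$ to exceed it. This proves claim (13). In particular, $\bar u_S$ and $u_1$ have $|\cdot|\le C\delta$ and $[\![\cdot]\!]\le C\omega$.

*Step 3: the root.* The polynomial $\Gamma(u)-u$ consists of the terms of $\Gamma(u)$ of degree above $R$, and $|\Gamma(u)|_\rho\le2C_1\rho\delta$. Its value at $\varepsilon=1$ therefore has norm at most $2C_1\delta\rho^{-R}$. That value is $\sum_{m=0}^RQT_m[\bar u_S,\dots,\bar u_S]$. By Taylor's theorem and inequality (11),
$$
|A^{-1}Q\Psi(\bar u_S)|\le2C_1\delta\rho^{-R}+C\delta(C\omega)^R\le\bar\delta:=\delta(C_3\omega)^{R/2}.
$$
The derivative of $v\mapsto v-A^{-1}Q\Psi(v)$ has norm at most $C(\delta+[\![v]\!])$ when $[\![v]\!]\le1/\Lambda$. On the ball $|v-\bar u_S|\le2\bar\delta$, the last part of condition (5) gives $[\![v]\!]\le C\omega$. The map is thus a $\frac12$-contraction of this ball into itself, and its fixed point is the required root $\hat u=(\hat\vartheta,\hat\zeta)$.

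*Step 4: the minimizer.* Put $\bar g=Qg$ and $\theta'=\theta_*+\hat\vartheta$. Then $\bar g(\theta')=\hat\zeta$ and $D\bar g(\theta')^{\mathrm T}\hat\zeta=0$. On the convex set $|\theta-\theta_*|_S\le c_3$, conditions (A1) and (A2) and bounds (10) give $\|D\bar g-G\|\le C(\delta+c_3)$. Also $\max_{i\in S}|Z_i\hat\zeta|\le C\omega$. For small $c_3$, every $\theta$ in this set therefore satisfies
$$
\begin{aligned}
|\bar g(\theta)|^2-|\bar g(\theta')|^2&=|\bar g(\theta)-\bar g(\theta')|^2+2\hat\zeta^{\mathrm T}\{\bar g(\theta)-\bar g(\theta')-D\bar g(\theta')(\theta-\theta')\}\\
&\ge(c-C\omega)|\theta-\theta'|^2.
\end{aligned}
$$
On $\mathcal P$, condition (5) ensures that the search region in expression (2) lies in this set and contains $\theta'$. Hence $\hat\theta_S=\theta'$. $\square$

**Lemma 3.** For $r\le R$, there are kernels $\kappa_r$, not depending on $S$, such that $u_r=\int\kappa_r\,\mathrm dQ^{\otimes r}$ and $|\kappa_r|\le(Ck^2)^r$. Let $U_r$ be the average of $\kappa_r(z_{i_1},\dots,z_{i_r})$ over all tuples of distinct indices in $[n]$. The $U_r$ are centred and mutually uncorrelated and, for unit $a$,
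$$
E(a^{\mathrm T}U_r)^2\le\frac{C\tau^2r}{n}\Big(\frac{Cr^3k}{n}\Big)^{r-1},\qquad E|U_r|^2\le\frac{Ckr}{n}\Big(\frac{Cr^3k}{n}\Big)^{r-1}. \tag{14}
$$

*Proof.* Write $\Delta T_m=Q(T_m-PT_m)$ and unfold the recursion defined by equation (9). This expresses $\kappa_r$ as a sum over ordered rooted trees. A vertex with $m$ children applies a multilinear map to the values of those children. It is either *sampled*, and applies $T_m(z_j)-PT_m$ with its own variable $z_j$, or *averaged*, and applies $PT_m$ with $m\ge2$.

There are $r$ sampled vertices, and they include all the leaves. So there are at most $r-1$ averaged vertices, at most $2r-2$ edges and at most $C^r$ trees, and always $m\le r$. By inequality (8), a vertex has norm at most $(C\sqrt k)^{m+1}$, which gives the pointwise bound. Each tree integrates to 0 in each of its variables.

For $m\ge1$ and fixed unit vectors $a,v_1,\dots,v_m$, inequality (8) and Hölder's inequality give three bounds:

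- the vector $PT_m[v_1,\dots,v_m]$ has norm at most $(C\sqrt m)^m$;
- the vector $T_m(z)[v_1,\dots,v_m]$ has root-mean-square norm at most $\sqrt k(C\sqrt m)^m$;
- the linear form $a^{\mathrm T}T_m(z)[\,\cdot\,,v_2,\dots,v_m]$ has root-mean-square norm at most $\sqrt k(C\sqrt m)^m$.

For a random vector $V$, let $\mathsf s(V)^2=E|V|^2$ and $\mathsf w(V)^2=\sup_{|a|=1}E(a^{\mathrm T}V)^2$. The values $V_1,\dots,V_m$ of the children of a vertex are independent of each other and of the variable at that vertex. By conditioning, the value $V$ of the vertex satisfies
$$
\mathsf s(V)\le M\prod_{j\ge1}\mathsf s(V_j),\qquad \mathsf w(V)\le M\,\mathsf w(V_1)\prod_{j\ge2}\mathsf s(V_j).
$$
Here $M=(C\sqrt r)^m$ at an averaged vertex and $M=\sqrt k(C\sqrt r)^m$ at a sampled vertex. For the second inequality, condition on everything except $V_1$, in which $a^{\mathrm T}V$ is linear.

A leaf has $\mathsf s\le C\sqrt k$ and $\mathsf w\le C\tau$. Multiplying over vertices and summing over trees gives
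$$
\mathsf s(\kappa_r)\le C\sqrt k(Cr\sqrt k)^{r-1},\qquad \mathsf w(\kappa_r)\le C\tau(Cr\sqrt k)^{r-1}.
$$
Terms with different index sets are uncorrelated, and symmetrizing a kernel does not increase its second moment. Since $\binom nr\ge(n/r)^r$, bounds (14) follow. $\square$

Finally, under (A5) we have $\ell\le2R^2$. If $kR^4=o(n)$, then $\omega\to0$ and, for large $n$,
$$
(C_0\omega)^{R/2}\le\mathrm e^{-3R}\le(\tau/n)^3, \tag{15}
$$
so condition (5) holds.

### A.3. Proof of theorem 1

(a) Apply lemma 2 with $S=[n]$, and extend $a$ by zeros in the second block. Taylor's theorem and inequality (11) give
$$
\hat u=u_1+\Delta T_1\hat u+QT_2[\hat u,\hat u]+O(\delta\omega^2).
$$
Thus $|\hat u-u_1|\le C\delta\omega$. Substituting back, and using $u_2=\Delta T_1u_1+PT_2[u_1,u_1]$, we obtain
$$
\hat u=u_1+u_2+\Delta T_2[u_1,u_1]+O(\delta\omega^2).
$$

The bilinear form $a^{\mathrm T}T_2(z)$ has matrix $L^{\mathrm T}YL$ with $\|Y\|\le C|La'|$. Truncate it to the event $|La'|\le C\sqrt\ell$. With probability tending to 1 this changes no summand, and by Hölder's inequality it changes the mean by at most $C\mathrm e^{-\ell}$. Tropp's inequality then gives $\|a^{\mathrm T}\Delta T_2\|=O_p(\omega)$. Hence $a^{\mathrm T}(\hat u-u_1-u_2)=O_p(\delta\omega^2)$, which is $o_p(k/n)$ because $k\ell^5=o(n)$.

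Next, $u_2=(1-1/n)U_2+n^{-1}\mathbb P_n\kappa_2(z,z)$, where
$$
\kappa_2(z,z)=PT_2[T_0(z),T_0(z)]+\{T_1(z)-PT_1\}T_0(z).
$$
By inequality (8), $|a^{\mathrm T}\kappa_2(z,z)|\le Ck(1+|La'|)$. Let $b$ be the first block of $E\{\kappa_2(z,z)\}$. Then $|b|\le Ck$, and the diagonal term contributes $a^{\mathrm T}b/n+O_p(kn^{-3/2})$. By lemma 3, $a^{\mathrm T}U_2=O_p(\tau\sqrt k/n)$. This proves the expansion. Normality follows from (A4) and Lyapunov's theorem.

(b) We adapt the bias calculation of Box (1971). Let $l(\theta)=\mathrm{dist}\{y,\mu(\mathbf x,\theta)\}^2/2$, so that $g=-\nabla l$. Since $s=d_\theta$, the second block of $T_0$ vanishes. Also $Ga=-\lambda a$. Writing $v_j$ for the co-ordinate vectors of $\mathbb R^{d_\theta}$ and $\mathcal I_j$ for the diagonal entries of $\mathcal I$, we obtain
$$
a^{\mathrm T}b=-\frac1\lambda\Big\{E(D^2l[a,\psi])+\frac1{2\lambda^2d}\sum_j\mathcal I_j^{-1}E(D^3l[a,v_j,v_j])\Big\}. \tag{16}
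$$

Expand $\mathrm{Log}_{\mu_*}\mu(\mathbf x,\theta_*+v)=\mu'v+\mu''[v,v]/2+O(|v|^3)$, and put $\epsilon=\mathrm{Log}_{\mu_*}y$. Then $\psi=(\lambda\mathcal I)^{-1}\mu'^{\mathrm T}\epsilon$. The form $D^2l$ is the sum of $-\langle\epsilon,\mu''\rangle$ and a term that is even in $\epsilon$. Hence
$$
E(D^2l[a,\psi])=-\frac1{\lambda d}\sum_j\mathcal I_j^{-1}E\langle\mu''[a,v_j],\mu'v_j\rangle.
$$
By rotational symmetry, $E(l\mid\mathbf x)$ equals a constant plus $\lambda|\mathrm{Log}_{\mu_*}\mu|^2/2$, up to terms of fourth order. Hence
$$
E(D^3l[a,v,v])=\lambda E\{2\langle\mu''[a,v],\mu'v\rangle+\langle\mu''[v,v],\mu'a\rangle\}.
$$
The mixed terms cancel in equation (16), leaving
$$
a^{\mathrm T}b=-\frac1{2\lambda^2d}\sum_j\mathcal I_j^{-1}E\langle\mu''[v_j,v_j],\mu'a\rangle. \tag{17}
$$

In $\mathbb R^{d+1}$ we have $\mu'a=-\sin(\alpha)p+x_1\cos(\alpha)\mathbf e_1$. The vector $\mu''[v,v]$ is the tangential acceleration at $\sigma=0$ of the curve $\mu(\mathbf x,\theta_*+\sigma v)$. There are three cases.

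- For $t_1$ and $B_{1l}$, the curve is a geodesic and contributes 0.
- For $t_j$ with $j\ge2$, the curve is $\cos\alpha\,\{\cos(\sigma)p+\sin(\sigma)\mathbf e_j\}+x_1\sin(\alpha)\mathbf e_1$. The inner product in equation (17) is $\sin\alpha\cos\alpha$.
- For $B_{jl}$ with $j\ge2$, the curve is $\mathrm{Exp}_p(\alpha x_1\mathbf e_1+\sigma x_l\mathbf e_j)$. Its acceleration is $-\alpha^{-1}\sin(\alpha)p+x_1\alpha^{-2}(\alpha\cos\alpha-\sin\alpha)\mathbf e_1$, and the inner product is $(\alpha-\sin\alpha\cos\alpha)/\alpha^2$.

Inserting the entries of $\mathcal I$ proves equation (3). Since $\sigma_a=1/(\lambda\sqrt d)$, the standardized bias is negative and of exact order $k\sqrt{d/n}$. The standardized remainder in part (a) is $o_p(1+k\sqrt{d/n})$. The remaining claims follow by passing to subsequences along which the standardized bias converges in $[-\infty,0]$. $\square$

### A.4. Proof of theorem 2

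The $w_j$ are the Lagrange weights for evaluating at 0 a polynomial of degree below $R$ from its values at the points $1/n_j$. They sum to 1. Since $\lfloor n/(2R)\rfloor\ge n/(4R)$,
$$
\sum_j|w_j|\le\sum_j\frac{(4R)^{R-1}}{j!\,(R-1-j)!}=\frac{(8R)^{R-1}}{(R-1)!}\le(8\mathrm e)^R.
$$

Average $u_r$ over all subsets of size $m$. A term $\kappa_r(z_{i_1},\dots,z_{i_r})$ with $\nu$ distinct indices receives the weight
$$
\frac{m(m-1)\cdots(m-\nu+1)}{m^r\,n(n-1)\cdots(n-\nu+1)}.
$$
This is a polynomial in $1/m$ of degree $r-1<R$. Its constant term is 0 if $\nu<r$, and $1/\{n(n-1)\cdots(n-r+1)\}$ if $\nu=r$. Therefore
$$
\sum_jw_j\binom n{n_j}^{-1}\sum_{|S|=n_j}\bar u_S=\sum_{r=1}^RU_r. \tag{18}
$$
The first block of $U_1$ is $\mathbb P_n\psi$. Let $U$ be the first block of $\sum_{r\ge2}U_r$. By condition (5), $CR^3k/n\le\frac12$, so
$$
\sum_{r=2}^Rr(Cr^3k/n)^{r-1}\le\frac{Ck}n\sum_{r\ge2}r^42^{2-r}\le\frac{Ck}n.
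$$
Lemma 3 now gives the claims about $U$.

By equation (18), $\Xi$ is the weighted average of the differences between $\hat\theta_S-\theta_*$ and the first block of $\bar u_S$. On $\mathcal P$, such a difference is at most $\delta(C\omega)^{R/2}$ if $S$ is good. Otherwise it is at most $1+R(Ck^2)^R\le2\mathrm e^{3\ell}$.

Let $\pi_j$ be the fraction of subsets of size $n_j$ that are not good. By lemma 2 and Markov's inequality, $\sum_j|w_j|\pi_j\le(8\mathrm e)^R\mathrm e^{-9\ell}$ outside an event of probability at most $\mathrm e^{-\ell}$. On the rest of $\mathcal P$,
$$
|\Xi|\le(8\mathrm e)^R\{\delta(C\omega)^{R/2}+2\mathrm e^{-6\ell}\}\le(C_0\omega)^{1+R/2},
$$
because $\delta\le\omega$ and $\omega^{1+R/2}\ge n^{-(2+R)/4}\ge\mathrm e^{-\ell}$. This proves part (a).

For part (b), condition (A4) and the Berry–Esseen theorem put $\sqrt n\,\mathbb P_na^{\mathrm T}\psi/\sigma_a$ within $C/\sqrt n$ of $N(0,1)$ in Kolmogorov distance. The variable $\sqrt n\,a^{\mathrm T}U/\sigma_a$ has variance at most $Ck/n$. It thus exceeds $(k/n)^{1/3}$ in absolute value with probability at most $C(k/n)^{1/3}$. Inequality (6) follows because $\Phi$ is Lipschitz and $\mathrm e^{-\ell}\le1/n$.

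Part (c) follows from inequality (15) and $E|\mathbb P_n\psi|^2\le Ck/n$. $\square$

### A.5. Proof of proposition 2

(a) Put $\eta=1/\log n$ and $\mu_j=\mu(\bar{\mathbf x}_j,\theta_*)$. Since $J$ is bounded on bounded sets, $\mu(\mathbf x,\theta)$ is Lipschitz in $\mathbf x$, uniformly in $\theta\in\Theta$ and in $d$. Constants may here depend on the bound on $k$.

Off the cut locus, the Hessian of $\mathrm{dist}(y,\cdot)^2/2$ is $\chi(K_{\mathcal E})$, by equation (7). In the simply connected case of non-positive curvature, it is at least $I$ everywhere. In the other case, the responses in cell $j$ lie within $r_1=\min(\iota,1)/4+C\eta$ of $\mu_j$, so $\bar y_j$ lies within $2r_1$ of $\mu_j$. For large $n$, a minimal geodesic from $\mu_j$ to $\bar y_j$ then stays within $3r_1<\min(\iota,1)$ of these responses. Along it the Hessian is at least $\cot(1)I$.

Comparing the sums of squared distances at the two ends of this geodesic gives, in both cases,
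$$
\mathrm{dist}(\bar y_j,\mu_j)\le C\Big|m_j^{-1}\sum_{i\text{ in cell }j}\mathcal E(t_*,B_*\bar{\mathbf x}_j;y_i)\Big|.
$$
By lemma 1, replacing $\bar{\mathbf x}_j$ by $\mathbf x_i$ changes each summand by at most $C\eta$. The new summands are bounded and, given the covariates, independent and centred. Therefore
$$
E\Big\{\sum_j\frac{m_j}n\,\mathrm{dist}(\bar y_j,\mu_j)^2\Big\}=O(\eta^2+\eta^{-k}/n)\to0.
$$
By minimality and the triangle inequality, $\sum_j(m_j/n)\,\mathrm{dist}\{\mu(\bar{\mathbf x}_j,\theta),\mu_j\}^2$ is $o_p(1)$ at $\theta=\theta^\circ$. Uniformly on $\Theta$, this sum differs from the expectation in the identification condition by at most
$$
C\Big\{\eta+\sum_j|m_j/n-\Pr(\mathbf x\in\text{cell }j)|\Big\}=o_p(1).
$$
Thus $|\theta^\circ-\theta_*|\to0$ in probability, and the claim follows because $\|X\|$ is bounded.

(b) Projection onto $\Theta$ does not increase the distance to $\theta_*$, so
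$$
E|\theta_{j+1}-\theta_*|^2\le(1-2/j)E|\theta_j-\theta_*|^2+\Lambda^3k/j^2.
$$
By induction, $E|\theta_{j+1}-\theta_*|^2\le\Lambda^3k/j$. The pilot is independent of the $X_i$, so (A1) gives
$$
|\theta^\circ-\theta_*|_{[n]}=O_p(\sqrt{\log n}\,|\theta^\circ-\theta_*|)=O_p(\sqrt{k/n}\,\log n)=o_p(1). \qquad\square
$$

### A.6. Proof of theorem 3

(a) The statistic is unchanged when $\mathsf C$ and $\mathbf b_0$ are multiplied by an invertible matrix. We may therefore assume that $\mathsf C\Sigma\mathsf C^{\mathrm T}=I_r$, and then $\|\mathsf C\|\le C/\tau$ by (A4).

Let $n'=\lfloor n/N\rfloor$. Since $kR^4=o(n')$, theorem 2(a) and inequality (15) apply in each block. Outside an event of probability at most $\Pr(\mathcal P^{\mathrm c})+N(n')^{-R}\to0$, all the block estimates satisfy
$$
\sqrt{n'}\,\mathsf C(\tilde\theta_j-\theta_*)=\xi_j+\xi_j'+O(n^{-2}).
$$
Here the pairs $(\xi_j,\xi_j')$ are independent, identically distributed and centred, with $\mathrm{var}(\xi_j)=I_r$, $E|\xi_j|^4=O(1)$ and $E|\xi_j'|^2=O(k/n')\to0$. Lyapunov's theorem gives $\sqrt{Nn'}\,\mathsf C(\bar\theta-\theta_*)\to N(0,I_r)$ in distribution. Chebyshev's and Markov's inequalities give $n'\mathsf C\hat V\mathsf C^{\mathrm T}\to I_r$ in probability. Since $Nn'/n\to1$, part (a) follows.

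(b) Part (a) holds along every sequence of single restrictions, and hence uniformly over them. Conditioning on the first half gives the null limit.

Under the alternative, theorem 2(a) gives $v=\mathbf d+\xi$ with $\mathbf d^{\mathrm T}\xi=O_p(\tau|\mathbf d|/\sqrt n)$ and $|\xi|=O_p(\tau\sqrt{r/n})$. Thus $v^{\mathrm T}\mathbf d=|\mathbf d|^2\{1+o_p(1)\}$ and
$$
\frac{\tau|v|}{\sqrt n\,|v^{\mathrm T}\mathbf d|}=O_p\Big(\frac{\tau}{\sqrt n\,|\mathbf d|}+\frac{\tau^2\sqrt r}{n|\mathbf d|^2}\Big)=o_p(1).
$$
Since $\Sigma\le C\tau^2I$, the conditional non-centrality tends to $\infty$ in probability, and part (a) applies. $\square$
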